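# A Short Regret Analysis of Graph-Triggered Bandits: Rotting and Rising

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Graph-Triggered Bandit (GTB), pulling an arm advances the reward sequences of that arm and of its neighbors in a graph. Genalti et al. (2026) bounded the regret of `RAW-UCB` when rewards decay and the graph is a disjoint union of cliques. Their proof splits the regret into a rested and a restless part, and needs a separate theory for each. We give a self-contained proof, about one page long, with no such split: we compare each reward with the best one currently available, and telescope along the pulls of each arm. Our bound has explicit constants and removes a term that was conjectured to be an artifact. It implies the published bound with a graph-dependent factor inside the $\widetilde{\mathcal O}$, and we show that no policy can avoid this factor. A second telescoping argument gives a short proof of the companion bound for stochastic rising rewards on arbitrary graphs.

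## 1. Introduction

In a stochastic Multi-Armed Bandit (Lattimore and Szepesvári, 2020), a learner repeatedly picks one of $k$ arms and sees a noisy reward. Two classical models allow the mean rewards to change (Tekin and Liu, 2012). A *rested* arm changes when it is pulled, and a *restless* arm changes at every round. Genalti et al. (2024, 2026) placed both in the family of Graph-Triggered Bandits (GTBs), where a graph specifies which arms change after each pull. They studied *rising* and *rotting* rewards, which respectively increase and decrease.

The main guarantee that their journal paper adds to the conference version concerns rotting rewards on a disjoint union of cliques. It bounds the regret of `RAW-UCB` (Seznec et al., 2020), an algorithm that does not know the graph. The proof first identifies the optimal policy, using a result of Heidari et al. (2016). It bounds the loss within cliques by reduction to the restless regret theorem of Seznec et al. (2020). It then bounds the loss between cliques through an analysis of overpulled cliques and a pigeonhole argument.

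We replace these steps with the study of one sequence, the best mean reward $M_t$ available to the learner at round $t$. The sum of the $M_t$ is at least the optimal value, whatever the learner does. Moreover, $M_t$ is non-increasing, so its decrements telescope along the pulls of any arm. The graph matters only for the first of these two facts.

**Contributions.** We reprove the stochastic regret upper bounds of Genalti et al. (2026), for the same algorithms and parameter ranges, without invoking any earlier bandit result.

- In Section 2, we recall the model and the one concentration inequality we use.
- In Section 3, we prove the main theorem, on *Rotting GTBs*. The whole argument consists of Lemma 2 and the proof of Theorem 3. We then recover the published statement and determine the factor that its $\widetilde{\mathcal O}$ must hide (Corollary 4). We also show that isolated arms incur no $T^{2/3}$ term (Proposition 5).
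- In Section 4, we treat *Rising GTBs*. One double-counting argument covers both block-diagonal and general matrices (Theorem 6).

Appendix A attributes the ideas we borrow. Appendices B and C contain the proofs not given in the body.

## 2. Graph-Triggered Bandits

We describe the interaction in Section 2.1 and the objective in Section 2.2.

### 2.1 Setting

There are $k$ arms and $T$ rounds, and $[n]:=\{1,\dots,n\}$. The graph is given by a symmetric Connectivity Matrix (CM) $\mathbf G\in\{0,1\}^{k\times k}$ with unit diagonal. If $I_t$ is the arm pulled at round $t$, the numbers of *pulls* and *triggers* of arm $i$ are:

$$N_{i,t}:=\sum_{s\le t}\mathbb 1\{I_s=i\},\qquad \widetilde N_{i,t}:=\sum_{s\le t}\mathbf G_{I_s,i}.$$

Each arm has a mean function $\mu_i:[T]\to[0,1]$, with increments $\gamma_i(n):=\mu_i(n+1)-\mu_i(n)$ for $n<T$. At round $t$, the learner observes $r_t+\eta_t$, where $r_t:=\mu_{I_t}(\widetilde N_{I_t,t})$. Given the past and $I_t$, the noise $\eta_t$ is zero-mean and $\sigma^2$-subgaussian.

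**Block-Diagonal Connectivity Matrix.** Let $\mathcal C$ be the set of connected components of the graph. An arm is *isolated* if it forms a component by itself, and $\bar k_1$ is the number of isolated arms. The CM is *block-diagonal* if every component is a clique. In that case, $\widetilde N_{i,t}$ is the number of pulls made in the clique of $i$ up to round $t$.

### 2.2 Learning Problem

The sum $\sum_t r_t$ depends only on the sequence of actions. Hence, the optimal value $J^*$ is its maximum over all sequences in $[k]^T$. The *expected policy regret* of a policy $\pi$ is:

$$R(\pi):=J^*-\mathbb E\sum_{t=1}^T r_t .$$

Let $\eta_{i,l}$ be the noise at the $l$-th pull of arm $i$, or $0$ if that pull never occurs. We use the following standard inequality.

**Lemma 1 (Azuma–Hoeffding).** *For every policy, arm $i$, fixed vector $a\in\mathbb R^T$, and $\delta\in(0,1]$:*

$$\mathbb P\Big(\Big|\sum_l a_l\eta_{i,l}\Big|>\sigma\|a\|_2\sqrt{2\log(1/\delta)}\Big)\le2\delta .$$

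*Proof.* The sum equals $\sum_t e_t\eta_t$, where $e_t:=\mathbb 1\{I_t=i\}\,a_{N_{i,t-1}+1}$ is determined before $\eta_t$ is drawn. Thus, $\exp\big(\sum_{s\le t}(\lambda e_s\eta_s-\lambda^2\sigma^2e_s^2/2)\big)$ is a supermartingale for every $\lambda\in\mathbb R$. Since $\sum_t e_t^2\le\|a\|_2^2$, the sum is $\sigma^2\|a\|_2^2$-subgaussian, and Chernoff's bound applies. ∎

## 3. Rotting Graph-Triggered Bandits

In this section, we bound the optimal value (Section 3.1) and then the regret (Section 3.2), under the following assumption.

**Assumption 1 (Non-increasing Payoffs).** *For all $i\in[k]$ and $n<T$, we have $\gamma_i(n)\le0$.*

**Instance Characterization.** Genalti et al. (2026) use two parameters. One is the total decrement $V:=\sum_{n<T}\max_i|\gamma_i(n)|$. The other is the largest one-step decrement $L$, where the initial gaps $\max_j\mu_j(1)-\mu_i(1)$ also count as decrements. (This is their boundary convention for $L$, written with rewards indexed from $1$.) In place of $V$, we use the smaller quantity:

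$$D:=\max_i\big(\mu_i(1)-\mu_i(T)\big)\le\min\{1,V\}.$$

### 3.1 Optimality in Rotting GTBs

Along any sequence of actions, the best mean available at round $t$ is:

$$M_t:=\max_{i\in[k]}\mu_i(\widetilde N_{i,t-1}+1).$$

Trigger counts never decrease, no arm loses more than $D$, and any two means differ by at most $L+D$. Therefore:

$$M_1\ge M_2\ge\dots\ge M_T\ge M_1-D,\qquad 0\le M_t-r_t\le L+D. \tag{1}$$

**Lemma 2 (Bound on the Optimal Value).** *Under Assumption 1, if $\mathbf G$ is block-diagonal, every sequence of actions satisfies $J^*\le\sum_{t=1}^TM_t$.*

*Proof.* Pair the $T$ pulls of an optimal sequence with the $T$ pulls of the given one, as follows. For each clique $C$ and each $n$, pair the $n$-th pulls in $C$ of the two sequences whenever both exist. Pair the leftovers arbitrarily.

Suppose the optimal sequence makes its $n$-th pull in $C$ on arm $j$, earning $\mu_j(n)$. Let $t$ be the round of its partner, and let $\widetilde N$ refer to the given sequence. For a pair of the first kind, $n=\widetilde N_{j,t-1}+1$. For a leftover, the given sequence makes fewer than $n$ pulls in $C$, so $n\ge\widetilde N_{j,T}+1$. In both cases, $\mu_j(n)\le\mu_j(\widetilde N_{j,t-1}+1)\le M_t$. Summing over the pairs proves the claim. ∎

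The greedy policy has $r_t=M_t$ at every round, so its optimality is a by-product of the lemma.

### 3.2 Stochastic Rotting GTBs

**Algorithm.** Let $\widehat\mu_i^h(t)$ be the average of the last $h$ observations of arm $i$ before round $t$. `RAW-UCB` pulls an arm with the largest index:

$$\min_{1\le h\le N_{i,t-1}}\big\{\widehat\mu_i^h(t)+c(h,\delta_t)\big\},\qquad c(h,\delta):=\sqrt{2\sigma^2\log(2/\delta)/h}.$$

An arm that has never been pulled has index $+\infty$. Ties are broken arbitrarily.

**Theorem 3 (`RAW-UCB` Regret with Block-Diagonal CMs).** *Let Assumption 1 hold, and let $\mathbf G$ be block-diagonal. Let $\delta_t=t^{-\alpha}$ with $\alpha\ge5$, and set $w:=\sigma\sqrt{8\log(2T^\alpha)}$. Then:*

$$R(\texttt{RAW-UCB})\le k(2L+3D)+\mathbb E\sum_{i\in[k]}\Big[w\sqrt{N_{i,T}}+2\big(w^2DN_{i,T}^2\big)^{1/3}\Big]. \tag{2}$$

*In particular:*

$$R(\texttt{RAW-UCB})\le k(2L+3D)+w\sqrt{kT}+2\big(w^2DkT^2\big)^{1/3}. \tag{3}$$

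*Proof.* By Lemma 2, it suffices to bound $\mathbb E\sum_t(M_t-r_t)$.

**Optimism.** Call round $t$ *bad* if, for some arm $i$ and some $h\in[N_{i,t-1}]$, the average noise in the last $h$ observations of $i$ exceeds $c(h,\delta_t)$ in absolute value. Each arm has fewer than $t^2/2$ possible pairs $(N_{i,t-1},h)$, and each pair determines a fixed window of pull numbers. By Lemma 1 with $\delta=\delta_t/2$ and a union bound, round $t$ is bad with probability at most $kt^{2-\alpha}/2$. Let $\tau$ be the last bad round, or $0$ if there is none. Then:

$$\mathbb E[\tau]\le\frac k2\sum_{t\ge1}t^{3-\alpha}\le k .$$

Let $t>\tau$. The past means of an arm $i$ are at least $\mu_i(\widetilde N_{i,t-1}+1)$, and hence so is its index. The index of $I_t$ is therefore at least $M_t$. For each $h\in[N_{I_t,t-1}]$, that index is also at most the average of the last $h$ means of $I_t$ plus $2c(h,\delta_t)\le w/\sqrt h$.

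Now fix an arm that is pulled after $\tau$, and let $t_0<\dots<t_n$ be the rounds of all those pulls. Taking $t=t_b$ and $h=b-a$ above gives:

$$\sum_{j=a}^{b-1}(M_{t_b}-r_{t_j})\le w\sqrt{b-a},\qquad 0\le a<b\le n. \tag{4}$$

**Telescoping.** For an integer $p\ge1$, cut $\{0,\dots,n-1\}$ into at most $p$ consecutive batches of length at most $\lceil n/p\rceil$. In a batch $\{a,\dots,b-1\}$ we have $M_{t_j}\le M_{t_a}$, so (4) gives:

$$\sum_{j=a}^{b-1}(M_{t_j}-r_{t_j})\le w\sqrt{b-a}+\lceil n/p\rceil\,(M_{t_a}-M_{t_b}).$$

Sum over the batches. The square roots add up to at most $\sqrt{pn}$ by Cauchy–Schwarz. The differences telescope to at most $D$ by (1). Thus:

$$\sum_{j=0}^{n-1}(M_{t_j}-r_{t_j})\le w\sqrt{pn}+\frac{nD}{p}+D .$$

Take $p=1+\lfloor(D^2n/w^2)^{1/3}\rfloor$, or let $p\to\infty$ if $w=0$. The bound becomes at most $w\sqrt n+2(w^2Dn^2)^{1/3}+D$.

**Summing up.** Add this bound over the arms, using $n\le N_{i,T}$. The rounds not yet counted are the first $\tau$ and at most one last pull per arm. By (1), they cost at most $(\tau+k)(L+D)$. Taking expectations gives (2). Jensen's inequality and $\sum_iN_{i,T}=T$ give (3). ∎

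**Comparison with Known Results from Literature.** Genalti et al. (2026, Section 4.2.1) state that $R(\texttt{RAW-UCB})\le\widetilde{\mathcal O}(\Phi)$, where:

$$\Phi:=k\big(\sigma\sqrt{\log T}+V\big)+L\sum_{C\in\mathcal C}|C|^2+kL+\sigma\sum_{C\in\mathcal C}\sqrt{\frac{|C|}{k}T}+(\alpha\sigma)^{2/3}\sum_{C\in\mathcal C}\Big(V\frac{|C|}{k}T^2\Big)^{1/3}.$$

The next result derives this statement from Theorem 3 and identifies what the $\widetilde{\mathcal O}$ hides.

**Corollary 4 (Published Form of the Bound).** *Let $\mathbf G$ be block-diagonal, and set $\rho:=k/\sum_{C\in\mathcal C}\sqrt{|C|}\in[1,\sqrt k]$.*

1. *Under the hypotheses of Theorem 3, if $T\ge2$, then $R(\texttt{RAW-UCB})\le\rho\sqrt{8\log(2T^\alpha)}\;\Phi$.*
2. *If $k\ge2$, then for every policy $\pi$ there is a rotting instance on $\mathbf G$, with $T=k^4$ and $\sigma=1$, such that $R(\pi)\ge\rho\,\Phi/160$.*

For every block-diagonal CM, we thus obtain the published bound with the smallest possible hidden factor, up to logarithms. That paper's notation also absorbs a factor depending on $k$ in its rising bounds. If $\widetilde{\mathcal O}$ were read as hiding only logarithms, the statement would be false for a single clique, where $\rho=\sqrt k$.

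The factor is lost in the last step of the original proof. With $N_C:=\sum_{i\in C}N_{i,T}$, that step asserts $\sum_Cg(|C|N_C)\le\sum_Cg(|C|T/k)$ for concave $g$. For a single clique and $g=\sqrt{\cdot}$, this reads $\sqrt{kT}\le\sqrt T$. Before that step, the leading terms are $\sigma\sum_C\sqrt{|C|N_C}$ and $\sum_C(\sigma^2V|C|N_C^2)^{1/3}$, up to logarithms. This intermediate bound follows from (2) with no extra factor, by Jensen's inequality within each clique.

Theorem 3 also has no term $L\sum_C|C|^2$. This confirms the conjecture of Genalti et al. (2026) that the term is an artifact of their analysis.

**Dependence on Graph Topology.** The same proof gives more when some arms are isolated.

**Proposition 5 (Isolated Arms).** *In (2), the term $2(w^2DN_{i,T}^2)^{1/3}$ can be omitted for every isolated arm. Consequently:*

$$R(\texttt{RAW-UCB})\le k(2L+3D)+w\sqrt{kT}+2\big(w^2D(k-\bar k_1)T^2\big)^{1/3}.$$

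Apart from the first term, which is at most $5k$, this gives the rested rate $\widetilde{\mathcal O}(\sigma\sqrt{kT})$ when $\bar k_1=k$. For a single clique, its last term has the restless rate $\widetilde{\mathcal O}((\sigma^2VkT^2)^{1/3})$. One formula therefore recovers both rates of Seznec et al. (2020), whereas $\Phi$ keeps a $T^{2/3}$ term even for rested instances.

## 4. Rising Graph-Triggered Bandits

In this section, $\mathbf G$ is arbitrary and the means satisfy the following assumption.

**Assumption 2 (Non-decreasing and Concave Payoffs).** *For all $i\in[k]$, we have $\gamma_i(1)\ge\dots\ge\gamma_i(T-1)\ge0$.*

**Instance Characterization.** For $q\in[0,1]$, with $0^0:=1$, define the total increment and a clipped version of it:

$$\Upsilon(m,q):=\sum_{l=1}^{m-1}\max_i\gamma_i(l)^q,\qquad \Gamma_i(m):=\sum_{l=1}^{m-1}\min\{1,T\gamma_i(l)\}.$$

Since $\min\{1,x\}\le x^q$ for $x\ge0$, we have $\Gamma_i(m)\le T^q\Upsilon(m,q)$.

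**Algorithm.** Fix $\epsilon\in(0,1/2)$. For an arm $i$ at round $t$, write $n=N_{i,t-1}$ and $h=\lfloor\epsilon n\rfloor$, and let $X_l$ be its $l$-th observation. `R-□-UCB` (Metelli et al., 2022) pulls an arm with the largest index $\widehat\mu_i(t)+\beta_i(t)$, where:

$$\widehat\mu_i(t):=\frac1h\sum_{l=n-h+1}^{n}\Big(X_l+(t-l)\frac{X_l-X_{l-h}}{h}\Big),\qquad \beta_i(t):=\sigma(t-n+h-1)\sqrt{\frac{10\log(1/\delta_t)}{h^3}}.$$

The index is $+\infty$ when $h=0$.

**Theorem 6 (`R-□-UCB` Regret with General Matrices).** *Let Assumption 2 hold, and let $\delta_t=t^{-\alpha}$ with $\alpha>2$. Set $\kappa:=1/(1-2\epsilon)$ and:*

$$W:=\frac{2k}{\alpha-2}+k\Big\lceil\frac1\epsilon\Big\rceil\Big(1+3(2\sigma T)^{2/3}(10\alpha\log T)^{1/3}\Big).$$

*The regret $R$ of `R-□-UCB` satisfies:*

$$R\le W+4\kappa\,\mathbb E\sum_{i\in[k]}\min\big\{N_{i,T},\,\Gamma_i(\widetilde N_{i,T})\big\}. \tag{5}$$

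*Consequently, for every $q\in[0,1]$:*

$$R\le W+8\kappa k+12\kappa\,\bar k_1T^q\,\Upsilon\Big(\Big\lceil\frac T{\bar k_1}\Big\rceil,q\Big)+8\kappa\,T^{\frac{2q}{1+q}}\sum_{C\in\mathcal C:\,|C|>1}|C|\,\Upsilon\Big(\Big\lceil\frac T{|C|}\Big\rceil,q\Big)^{\frac1{1+q}}, \tag{6}$$

*where the term containing $\bar k_1$ is zero if $\bar k_1=0$.*

The proof is in Appendix C. It writes the bias of the index in terms of the increments of an arm's mean between consecutive *pulls*. Over the whole run, each increment receives weight at most $4\kappa T$. The increments then telescope, however many triggers separate the pulls.

**Comparison with Known Results from Literature.** The blocks of the minimal block super-matrix of Genalti et al. (2026) are the connected components of the graph. Hence, (6) gives both theorems in their Sections 3.3.1 and 3.3.2. The factor $k/\epsilon$ in $W$ also appears in their explicit bounds, and their $\widetilde{\mathcal O}$ absorbs it.

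**Dependence on Graph Topology.** By (5), the rested-type bound $W+4\kappa kT^q\Upsilon(T,q)$ holds for every graph. This can be better than (6). For example, fix $k$ and let $\gamma_i(l)=l^{-3/2}/3$ for all arms. Then $\Gamma_i(T)=\mathcal O(T^{2/3})$, so (5) gives regret $\widetilde{\mathcal O}(T^{2/3})$. As soon as two arms are adjacent, the last term of (6) is $\Omega(T^{4/5})$ for every $q$.

## 5. Discussion and Conclusions

Neither stochastic guarantee for GTBs needs separate rested and restless analyses. For rotting rewards, the cliques are used once, to bound the optimal value by $\sum_tM_t$. The rest of the proof of Theorem 3 holds on every graph. The linear lower bound of Genalti et al. (2026) for other graphs therefore reflects only the failure of Lemma 2. For rising rewards, the structure of the graph is used only to rewrite (5) in the published form.

**Future Work.** We have not determined whether the $T^{2/3}$ term of Proposition 5 is optimal for every partition into cliques.

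## Appendix A. Related Works

This appendix separates the borrowed ingredients from the new ones.

**Graph-Triggered Bandits.** The model and the theorems reproved here are due to Genalti et al. (2024, 2026). We know of no other proofs of these theorems. We do not revisit their hardness results, deterministic algorithms, or lower bound.

**Rotting Bandits.** Heidari et al. (2016) proved that greedy play is optimal in the rested case, and Genalti et al. (2026) extended this to cliques. The quantity $M_t$ and a window inequality like (4) appear in Seznec et al. (2019). For `RAW-UCB`, the bound on the probability of a bad round and inequality (4) are Proposition 1 and Lemma 1 of Seznec et al. (2020), which Genalti et al. (2026) adapted to GTBs. We reproved both above.

Seznec et al. (2019) also bound the rewards of missed pulls by the learner's final best available mean. The pairing in Lemma 2 builds on this idea, and the proof of Proposition 5 is essentially their argument. Balancing drift against noise over batches is standard for variation budgets (Besbes et al., 2014; Seznec et al., 2020).

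Our simplification comes from two choices. First, we use $M_t$ at every round as the benchmark for the policy regret, which removes the split within and between cliques. Second, we form batches from each arm's own pulls. The first pull of a batch then certifies the entire preceding batch, and only one pull per arm is left over.

**Rising Bandits.** The estimator, its concentration and optimism, and the sum of its confidence widths are from Metelli et al. (2022). Genalti et al. (2024, 2026) extended them to GTBs, and the first two steps of Appendix C follow these works. The double count of increments and the cutoff argument that yields (6) replace their separate rested and restless bounds on the cumulative bias.

## Appendix B. Proofs on Rotting Bandits

**Proof of Corollary 4.** Let $S:=\sum_C\sqrt{|C|/k}$, so that $S\ge1$ and $\rho S=\sqrt k$. Since $|C|/k\le1$:

$$k^{1/3}\le\sqrt k=\rho\sum_C(|C|/k)^{1/2}\le\rho\sum_C(|C|/k)^{1/3}.$$

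Let $\ell:=\sqrt{8\log(2T^\alpha)}$, so that $w=\sigma\ell$ and $\ell\ge3$ for $T\ge2$. Using $D\le V$ and $2\le\alpha^{2/3}$, the three terms of (3) are at most $\rho\ell$ times, respectively:

$$k(L+V),\qquad \sigma\sum_C\sqrt{|C|T/k},\qquad(\alpha\sigma)^{2/3}\sum_C\big(V|C|T^2/k\big)^{1/3}.$$

These add up to at most $\Phi$, which proves part 1.

For part 2, we use the classical minimax lower bound (Lattimore and Szepesvári, 2020, Theorem 15.2). It states that, for $k\ge2$, $T\ge k-1$, and any policy, some stationary bandit with unit-variance Gaussian rewards and means in $[0,1]$ forces regret at least $\sqrt{(k-1)T}/27$.

Such a bandit is a Rotting GTB on every graph, with $V=0$, $L\le1$, and $\sigma=1$. For $T=k^4$, we get:

$$\Phi\le k\sqrt{4\log k}+k^2+k+Sk^2\le4Sk^2,$$

$$R(\pi)\ge\frac{k^2\sqrt{k-1}}{27}\ge\frac{k^2\sqrt k}{40}=\frac{\rho Sk^2}{40}\ge\frac{\rho\,\Phi}{160}.\qquad ∎$$

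**Proof of Proposition 5.** Consider the pairing of Lemma 2 and a round $t$ in which $I_t$ is isolated. In a pair of the first kind, the optimal pull earns exactly $r_t$. In a leftover pair, it earns at most $M_T$. Hence, round $t$ can be charged $\max\{0,M_T-r_t\}$ instead of the larger amount $M_t-r_t$.

Let $t_0<\dots<t_n$ be the pulls of an isolated arm after $\tau$. The means $r_{t_j}$ are non-increasing, so the indices $j<n$ with a positive charge, if any, form a final segment $\{a,\dots,n-1\}$. By $M_T\le M_{t_n}$ and (4) with $b=n$, their total charge is at most $w\sqrt n$.

The rest of the proof of Theorem 3 is unchanged. For the $N_{i,T}^{2/3}$ terms, Jensen's inequality is now applied to only $k-\bar k_1$ arms. ∎

## Appendix C. Proofs on Rising Bandits

**Proof of Theorem 6.** Since $\widetilde N_{i,t}\le t$, we have $J^*\le\sum_t\max_j\mu_j(t)$. It therefore suffices to sum the losses $\max_j\mu_j(t)-r_t$, each of which is at most $1$.

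For an arm $i$, let $s_l$ be its trigger count at its $l$-th pull, and set $x_l:=\mu_i(s_l)$. Let $\widetilde\mu_i(t)$ be $\widehat\mu_i(t)$ with every $X_l$ replaced by $x_l$. Write $h_n:=\lfloor\epsilon n\rfloor$.

**Optimism.** Fix $i$, $t$, and a possible value $n<t$ of $N_{i,t-1}$ with $h=h_n\ge1$. Let $u:=t-n+h-1$, so that $h\le u\le T$. The difference $\widehat\mu_i(t)-\widetilde\mu_i(t)$ is a weighted sum of $2h$ noises. In absolute value, $h$ of the weights are at most $2u/h^2$, and the other $h$ are at most $u/h^2$. Their squares sum to at most $5u^2/h^3$.

Call round $t$ *bad* if $|\widehat\mu_i(t)-\widetilde\mu_i(t)|>\beta_i(t)$ for some arm with $h\ge1$. By Lemma 1 and a union bound over $i$ and $n$, the expected number of bad rounds is at most $\sum_{t\ge2}2kt^{1-\alpha}\le2k/(\alpha-2)$.

For each $l$ in the window, we have $l\le s_l\le t$ and $s_l-s_{l-h}\ge h$. Assumption 2 then gives:

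$$\mu_i(t)\le x_l+(t-s_l)\frac{x_l-x_{l-h}}{s_l-s_{l-h}}\le x_l+(t-l)\frac{x_l-x_{l-h}}{h}.$$

Averaging over $l$ yields $\mu_i(t)\le\widetilde\mu_i(t)$. In a round that is not bad, the index of the pulled arm is thus at least $\max_j\mu_j(t)$.

Suppose such a round is the $(n+1)$-th pull of arm $i$, so that $r_t=x_{n+1}$. If $h_n\ge1$, the index is at most $\widetilde\mu_i(t)+2\beta_i(t)$. Since the $x_l$ are non-decreasing:

$$\widetilde\mu_i(t)-r_t\le b_n:=\frac T{h_n}\big(x_n-x_{n-2h_n+1}\big)=\frac T{h_n}\sum_{l=n-2h_n+1}^{n-1}(x_{l+1}-x_l).$$

With $A:=2\sigma T\sqrt{10\alpha\log T}$, the loss of the round is therefore at most:

$$\min\{1,Ah_n^{-3/2}\}+\min\{1,b_n\}. \tag{7}$$

When $h_n=0$, we read the first term as $1$ and set $b_n:=0$.

**Variance.** Each value of $h_n$ occurs for at most $\lceil1/\epsilon\rceil$ values of $n$. For one arm, the first terms of (7) add up to at most:

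$$\Big\lceil\frac1\epsilon\Big\rceil\Big(1+\int_0^\infty\min\{1,Ay^{-3/2}\}\,dy\Big)=\Big\lceil\frac1\epsilon\Big\rceil\big(1+3A^{2/3}\big).$$

Summed over the arms and added to the cost of the bad rounds, this gives $W$.

**Bias.** Fix an arm $i$, and write $N=N_{i,T}$ and $\widetilde N=\widetilde N_{i,T}$. Let $m$ be the number of indices $l<\widetilde N$ with $T\gamma_i(l)>1$. By concavity, these indices are $1,\dots,m$, so:

$$\Gamma_i(\widetilde N)=m+T\sum_{m<l<\widetilde N}\gamma_i(l).$$

Since $b_0=0$, the terms $\min\{1,b_n\}$ with $n<\kappa m$ contribute at most $\kappa m$.

An increment $x_{l+1}-x_l$ occurs in $b_n$ only if $n/\kappa\le n-2h_n<l<n$. For $n\ge\kappa m$, this forces $l>m$. For a fixed $l$, it forces $l<n<\kappa l$, which leaves at most $(\kappa-1)l=2\epsilon\kappa l$ values of $n$. Each of them has $h_n\ge1$, and hence $h_n\ge\epsilon n/2\ge\epsilon l/2$. The total weight of the increment is thus at most $2\epsilon\kappa l\cdot2T/(\epsilon l)=4\kappa T$. It follows that:

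$$\sum_{n<N}\min\{1,b_n\}\le\kappa m+4\kappa T\sum_{m<l<N}(x_{l+1}-x_l)\le\kappa m+4\kappa T\sum_{m<l<\widetilde N}\gamma_i(l)\le4\kappa\,\Gamma_i(\widetilde N).$$

The second inequality holds because the sum of increments, if nonempty, equals $x_N-x_{m+1}\le\mu_i(\widetilde N)-\mu_i(m+1)$. The left-hand side is also at most $N$. This proves (5).

**From (5) to (6).** If $T\le k$, then $R\le k\le W$. Assume $T>k$.

Suppose $\bar k_1\ge1$, and let $K:=\lceil T/\bar k_1\rceil\ge2$. An isolated arm has $\widetilde N_{i,T}=N_{i,T}$. Since the summands of $\Upsilon$ are non-increasing:

$$\Gamma_i(N_{i,T})\le T^q\max\Big\{1,\frac{N_{i,T}-1}{K-1}\Big\}\Upsilon(K,q)\le T^q\Big(1+\frac{2N_{i,T}}K\Big)\Upsilon(K,q).$$

The isolated arms therefore contribute at most $3\bar k_1T^q\Upsilon(K,q)$ to the sum in (5).

For a component $C$ with $|C|>1$, set instead:

$$K:=\lceil T/|C|\rceil,\qquad z:=\big(T^{2q}\Upsilon(K,q)\big)^{\frac1{1+q}},\qquad d:=\lfloor z\rfloor+1.$$

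- If $d\ge K$, then $\sum_{i\in C}N_{i,T}\le T\le|C|d$. This case includes $q=0$, where $z=K-1$.
- If $d<K$, then $q>0$, and every arm has $d\,\gamma_i(d)^q\le\Upsilon(K,q)$. Hence, $d\,(T^2\gamma_i(d))^q\le z^{1+q}\le d^{1+q}$, that is, $T^2\gamma_i(d)\le d$. Splitting the sum that defines $\Gamma_i(T)$ at $l=d$ gives $\Gamma_i(\widetilde N_{i,T})\le\Gamma_i(T)\le d+T^2\gamma_i(d)\le2d$.

In both cases, $C$ contributes at most $2|C|(z+1)$ to the sum in (5). Adding all the contributions and multiplying by $4\kappa$ gives (6). ∎

## References

O. Besbes, Y. Gur, and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. In *Advances in Neural Information Processing Systems*, 2014.

G. Genalti, M. Mussi, N. Gatti, M. Restelli, M. Castiglioni, and A. M. Metelli. Graph-triggered rising bandits. In *International Conference on Machine Learning*, PMLR 235:15351–15380, 2024.

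G. Genalti, M. Mussi, N. Gatti, M. Restelli, M. Castiglioni, and A. M. Metelli. Bridging rested and restless bandits with graph-triggering: Rising and rotting. *Journal of Machine Learning Research*, 27(151):1–46, 2026. arXiv:2409.05980.

H. Heidari, M. Kearns, and A. Roth. Tight policy regret bounds for improving and decaying bandits. In *International Joint Conference on Artificial Intelligence*, 2016.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

A. M. Metelli, F. Trovò, M. Pirola, and M. Restelli. Stochastic rising bandits. In *International Conference on Machine Learning*, 2022. arXiv:2212.03798.

J. Seznec, A. Locatelli, A. Carpentier, A. Lazaric, and M. Valko. Rotting bandits are no harder than stochastic ones. In *International Conference on Artificial Intelligence and Statistics*, 2019. arXiv:1811.11043.

J. Seznec, P. Ménard, A. Lazaric, and M. Valko. A single algorithm for both restless and rested rotting bandits. In *International Conference on Artificial Intelligence and Statistics*, PMLR 108:3784–3794, 2020. arXiv:2604.21432.

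C. Tekin and M. Liu. Online learning of rested and restless bandits. *IEEE Transactions on Information Theory*, 58(8):5588–5611, 2012.
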